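# Joint Training of Transformers on Unbounded Inputs: Global Convergence and a Sharp Attention Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Ghoshdastidar proved that a single-head transformer learns the language of words containing an unknown symbol, if it starts at zero and follows a three-phase plan with frozen layers and one very large attention step. They left ordinary gradient descent open. We show that no plan is needed. Gradient descent on both layers at once reaches zero risk from every initialization and for every set of target symbols. The word distribution only needs a finite mean length and positive mass on all words of length at most two. In their setting, over $d$ symbols, risk $\varepsilon$ takes $\Theta(d\ln(1/\varepsilon)+1/\varepsilon)$ steps of constant size, and $O(d)$ samples suffice for fixed $\varepsilon$. As $d\to\infty$, the learning curve tends to an explicit function with one jump. The output weight of the target overshoots to $\sqrt{2\ln d}+O(1)$ while its attention score is still vanishing. We also show that the three-phase plan itself needs only $O(\ln(1/\varepsilon))$ steps and, at constant confidence, $O(\ln^2 d)$ samples.

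## 1 Introduction

*Must the layers of a transformer be trained in a prescribed order? If they are trained together, when does the attention move, and how far behind the output layer is it?*

Han and Ghoshdastidar (2026), henceforth HG, study the order of learning on the occurrence language $\Sigma^*s\Sigma^*$. They prove that training a single layer fails, as does one attention step followed by output training. Their main theorem is that a three-phase plan succeeds from zero initialization. The plan takes one output step, one large attention step, and $O(d\ln(d/\varepsilon))$ further output steps.

This plan is a proxy for joint gradient descent (GD), which updates both layers at every step. In the experiments of HG, joint GD learns the language, its attention lags, and its output weight overshoots. They note that their analysis does not explain this behavior.

**Contributions.** We analyze joint GD directly, in discrete time and in the same model.

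*Convergence from every initialization.* Theorem 1 removes the phases, the large step and the zero initialization from the main theorem of HG. It also replaces their word distribution by a general one, and their single target by any set of targets. This includes the OR language, which they study only empirically.

*Learning time, lag and overshoot.* Theorem 2 gives matching upper and lower bounds on the number of steps, and Corollary 1 extends the upper bound to $O(d)$ samples. Theorem 3 determines the limiting learning curve, the time at which attention is learned, and the height of the overshoot.

*A faster three-phase plan.* HG ask whether their $O(d\ln d)$ samples are necessary. Theorem 4 shows that, at constant confidence, their own algorithm needs only $O(\ln^2d)$.

| Result | Training | Start | Steps | Samples (fixed $\varepsilon$) |
|---|---|---|---|---|
| HG, Theorem 2 | three-phase | zero | $O(d\ln(d/\varepsilon))$ | population |
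| HG, Corollary 1 | three-phase | zero | $O(1/\varepsilon)$ | $O(d\ln d)$, two batches |
| Theorem 1 | joint | arbitrary | asymptotic | population |
| Theorem 2 | joint | zero | $\Theta(d\ln(1/\varepsilon)+1/\varepsilon)$ | population |
| Corollary 1 | joint | small | $O(d\ln(1/\varepsilon)+1/\varepsilon)$ | $O(d)$, one batch |
| Theorem 4 | three-phase | zero | $O(\ln(1/\varepsilon))$ | $O(\ln^2d)$, one batch |

Both corollaries have polynomially small failure probability. The last row is stated at constant confidence.

**Relation to prior work.** The task, the model and the three-phase plan are due to HG. Wu et al. (2025) and Barnfield et al. (2025) analyze other staged procedures for attention classifiers. Joint training is studied by Yang et al. (2024) for word co-occurrence and by Huang et al. (2025) for two regular languages. Both works use inputs of bounded length and a prescribed initialization. Goel et al. (2026) obtain global convergence for softmax attention through preconditioning. Varre et al. (2026) analyze joint gradient flow in a value–softmax model with one fixed target vector.

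The closest precedent for our method is Lu et al. (2021). They relate the score of a topic word to the squared norm of its embedding, and deduce convergence. Their relation already suggests a square-root scale for the overshoot. They work in continuous time, start near zero, and treat the parameters of non-topic words as constants. Tian et al. (2024) derive related invariants. Our Proposition 1 is an inequality of this kind that holds for discrete steps, with every parameter trained.

Zucchet et al. (2025) explain abrupt learning by a feedback loop between output and attention. They estimate the plateau by linearizing a reduced flow for a fixed-length regression task. The same loop drives Theorem 3, where we prove a limit for the curve on both sides of the transition.

## 2 Problem Formulation

This section recalls the setting of HG, allowing several targets and a general word distribution.

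**Languages and training data.** Let $\Sigma=\{1,\dots,d\}$ with $d\ge3$, and let $S$ be a nonempty proper subset of $\Sigma$. We call its elements *targets* and the others *background symbols*. A nonempty word $w$ is *positive*, with $\chi(w)=1$, if it contains a target. Otherwise it is *negative*, with $\chi(w)=-1$. The occurrence language is the case $S=\{s\}$.

We write $\rho$ for the distribution used by HG. Under $\rho$, the length is geometric on $\{1,2,\dots\}$ with parameter $p=1/(d-1)$, and the letters are independent and uniform. For a single target, each label has probability $1/2$.

**Shallow transformer architecture.** Let $C_i(w)$ count the occurrences of $i$ in $w$. The parameters $\theta=(\alpha,\beta)\in\mathbb R^d\times\mathbb R^d$ are the attention and output weights. The attention scores and the prediction are
$$\gamma_i(w)=\frac{C_i(w)e^{\alpha_i}}{\sum_jC_j(w)e^{\alpha_j}},\qquad f_\theta(w)=\sum_i\beta_i\gamma_i(w)-1 .$$

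**Loss and training.** For a distribution $P$ on words, possibly an empirical one, let $\mathcal L_P(\theta)=\frac12\mathbb E_P[(f_\theta-\chi)^2]$. Joint GD on $\mathcal L_P$ is
$$\alpha(t+1)=\alpha(t)-\eta_\alpha\nabla_\alpha\mathcal L_P(\theta_t),\qquad \beta(t+1)=\beta(t)-\eta_\beta\nabla_\beta\mathcal L_P(\theta_t).$$

## 3 Convergence of Joint Training from Every Initialization

We first identify a quantity that GD cannot decrease.

**Proposition 1 (A monotone quantity for each target).** *Let $P$ be any distribution, $s\in S$, $\eta_\alpha>0$ and $0<\eta_\beta\le1$. Put $Q_s=\alpha_s-\frac{\eta_\alpha}{2\eta_\beta}(\beta_s-2)^2$. At every step of joint GD,*
$$\tfrac12\eta_\alpha\,\mathbb E_P[(f_{\theta_t}-\chi)^2\gamma_s]\le Q_s(t+1)-Q_s(t)\le\eta_\alpha\,\mathbb E_P[(f_{\theta_t}-\chi)^2\gamma_s].$$

Thus $Q_s$ is a lower bound on $\alpha_s$ that rises whenever a training word containing $s$ is fitted imperfectly. Background symbols could still take the attention by growing faster than $\alpha_s$. The next theorem rules this out.

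**Theorem 1 (Joint GD learns from every initialization).** *Let $P$ have finite mean length and give positive probability to every word of length one or two. Let $\pi$ be the least probability of a one-letter word. For every $S$, every $\theta_0\in\mathbb R^{2d}$, and all step sizes*
$$0<\eta_\alpha,\eta_\beta\le\frac{\pi}{300\,(1+\mathcal L_P(\theta_0))},$$
*joint GD satisfies*
$$\mathcal L_P(\theta_t)\to0,\qquad \beta(t)\to2\cdot\mathbf 1_S,\qquad \alpha_s(t)-\alpha_j(t)\to\infty\quad(s\in S,\ j\notin S).$$
*If the length has a finite second moment, then $\limsup_t\,\eta_\alpha t\,\mathcal L_P(\theta_t)\le|S|/2$.*

The proofs are in Appendices A.2 and A.3. We note two consequences.

**Relative speed of the layers.** The ratio $\eta_\alpha/\eta_\beta$ is arbitrary, so success does not require a faster output layer. This is consistent with the impossibility results of HG, in which one layer is frozen after at most one step.

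**Length generalization.** Theorem 1 gives $f_{\theta_t}(w)\to\chi(w)$ for every word $w$. Any finite training set that includes the $d+d^2$ shortest words therefore yields the correct limit on words of all lengths.

## 4 Learning Time and Attention Lag

We now take $S=\{s\}$, the distribution $\rho$, and a common step size $\eta_\alpha=\eta_\beta=\eta\le10^{-3}$. This bound on $\eta$ depends on neither $d$ nor $\varepsilon$.

**Theorem 2 (Sharp rate of joint GD).** *There is an absolute constant $K$ such that, for all $d\ge3$ and $t\ge0$, joint GD on $\mathcal L_\rho$ from $\theta_0=0$ satisfies*
$$\frac1K\Big(e^{-5\eta t/d}+\frac1{1+\eta t}\Big)\le\mathcal L_\rho(\theta_t)\le K\Big(e^{-\eta t/(2d)}+\frac1{1+\eta t}\Big).$$
*That is, for $\varepsilon$ below an absolute constant, reaching risk $\varepsilon$ takes $\Theta\big((d\ln(1/\varepsilon)+1/\varepsilon)/\eta\big)$ steps.*

The exponential term comes from the decay of the background output weights. The other term comes from the saturation of the softmax.

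**Finite-sample GD analysis.** The upper bound survives sampling error and a small initialization, without splitting the sample.

**Corollary 1 (Joint GD with $O(d)$ samples).** *There is an absolute constant $K$ and, for all $\varepsilon\in(0,1)$ and $A>0$, a constant $K_{\varepsilon,A}$ with the following property. Let $d\ge 3$, and let $P$ be the empirical distribution of $N\ge K_{\varepsilon,A}\,d$ independent words from $\rho$. With probability at least $1-d^{-A}$, joint GD on $\mathcal L_P$ from any $\|\theta_0\|_\infty\le1/K_{\varepsilon,A}$ satisfies*
$$\mathcal L_\rho(\theta_T)\le\varepsilon,\qquad T=\big\lceil K(d\ln(2/\varepsilon)+1/\varepsilon)/\eta\big\rceil .$$

**The limiting dynamics.** In the rescaled time $\tau=\eta t/d$, early training follows the system
$$\dot a=(b-c)(2-c)e^a,\qquad \dot b=(2-c)e^a,\qquad \dot c=1-c,\qquad a(0)=b(0)=c(0)=0.\tag{1}$$
Here $a$ is the gap between the target and background attention weights, $b$ is the target output weight, and $c$ is the background output weight. The solution blows up at a time $\tau_*\in(0.7,1.2)$, by Lemma 6.

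**Theorem 3 (Abrupt learning, lag and overshoot).** *Let $d\to\infty$ with $\|\theta_0\|_\infty\to0$. Run joint GD on $\mathcal L_\rho$, or on the empirical risk of $N$ independent words from $\rho$ with $N/d\to\infty$.*

*(a) For fixed $\tau\ne\tau_*$ and $t=\lfloor\tau d/\eta\rfloor$, in probability,*
$$\Big(\mathcal L_\rho(\theta_t),\ \mathbb E_\rho[\gamma_s\mid\chi=1]\Big)\to\begin{cases}\big(\tfrac12(1+e^{-2\tau}),\ 0\big),&\tau<\tau_*,\\[3pt] \big(\tfrac14(1-e^{-\tau_*})^2e^{-(\tau-\tau_*)},\ 1\big),&\tau>\tau_*.\end{cases}$$

*(b) There is an absolute constant $K$ such that, for fixed $\bar\tau>\tau_*$, the following holds with probability tending to one. The weight $\beta_s$ increases up to a step $t_*=(\tau_*+o(1))d/\eta$, and*
$$\beta_s(t_*)\ge\sqrt{2\ln d}-K,\qquad \max_{t\le t_*}\mathbb E_\rho[\gamma_s]\le\frac K{\ln^3d},\qquad \max_{t\le\bar\tau d/\eta}\beta_s(t)\le\sqrt{2\ln d}+K .$$

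So the risk falls from above $1/2$ to below $1/8$ within $o(d/\eta)$ steps. The output weight passes its final value $2$ and comes within a constant of its peak while the target still receives almost no attention. The proofs are in Appendices A.4–A.7.

## 5 Three-Phase Training with Fewer Steps and Samples

The plan of HG starts at $\theta=0$. It takes one output step of size $\eta_1$, one attention step of size $\eta_2$, and $T$ output steps of size $1$. The large attention step avoids the $1/\varepsilon$ term of Theorem 2. We show that a small first step also avoids the factor $d$.

**Theorem 4 (Three-phase training with polylogarithmic samples).** *There is an absolute constant $K$ such that the following holds for all $d\ge3$, $S=\{s\}$ and $\varepsilon,\delta\in(0,1)$. Run all three phases on the same $N$ independent words from $\rho$, with*
$$N\ge\frac K\delta\ln^2\frac d\delta,\qquad 0<\eta_1\le\frac{\sqrt\varepsilon}2,\qquad \eta_2\ge\frac{Kd^2}{\eta_1}\ln\frac d{\varepsilon\delta},\qquad T=\Big\lceil\ln\frac{64}\varepsilon\Big\rceil .$$
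*Then the final parameters satisfy $\mathcal L_\rho\le\varepsilon$ with probability at least $1-\delta$. With population gradients, they satisfy it deterministically.*

*Conversely, any learner that reaches risk below $1/6$ with probability at least $1/2$ for every target needs $N\ge\log_2d-1$.*

The sample size does not depend on $\varepsilon$. The proof, in Appendix A.8, follows the word-by-word comparison of attention gradients in HG. The saving in samples arises because the first gradient depends only on positive words, which are rarely short.

## 6 Discussions

For these languages, the order of learning that HG impose appears by itself under joint GD, and it need not be imposed for learning to succeed. Some questions remain.

**Sample complexity.** Theorem 4 leaves a gap between $\ln d$ and $\ln^2d$, and pays a factor $1/\delta$ for confidence. Our proof of Corollary 1 gives a constant exponential in $1/\varepsilon$. We do not know whether joint GD succeeds with polylogarithmically many samples.

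**Large initializations.** The rate in Theorem 1 is asymptotic. It does not bound the plateau that a bad initialization can cause.

**Richer languages and models.** Proposition 1 uses the fact that one target determines the label. This fails for the AND language. Multiple heads and separate key and query matrices are also outside our analysis.

### AI use statement

The results, proofs and text were produced by an AI system. No experiments were run.

## A Proofs for the main results

### A.1 Notations and Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, except in A.3, where they may depend on everything but $t$ and $w$. We write $\mathcal L=\mathcal L_P$, $\mathbb E=\mathbb E_P$, $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$ and $\gamma_I=\sum_{i\in I}\gamma_i$. A superscript $+$ denotes the next iterate.

Put $Y=\chi+1\in\{0,2\}$, $F=\sum_i\beta_i\gamma_i$ and $r=F-Y$. Then $\mathcal L=\frac12\mathbb E[r^2]$, and
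$$\partial_{\beta_i}\mathcal L=\mathbb E[r\gamma_i],\qquad \partial_{\alpha_i}\mathcal L=\mathbb E[r\gamma_i(\beta_i-F)],\qquad \sum_i\gamma_i(\beta_i-F)=0.\tag{2}$$

**Lemma 1 (Descent).** *Let $M=\sum_i\gamma_i|\beta_i|$. Suppose that $12\max(\eta_\alpha,\eta_\beta)\,\mathbb E[(1+M)^2]\le1$ at every point of the segment $[\theta,\theta^+]$ where the risk is at most $\mathcal L(\theta)+1$. Then*
$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\tfrac12\Gamma,\qquad \Gamma:=\eta_\alpha\|\nabla_\alpha\mathcal L(\theta)\|^2+\eta_\beta\|\nabla_\beta\mathcal L(\theta)\|^2 .$$

*Proof.* Take a unit direction $(x,y)$ and let $\bar x=\sum_i\gamma_ix_i$. The first two derivatives of $F$ in this direction are
$$F'=\sum_i\gamma_iy_i+\sum_i\gamma_i(x_i-\bar x)\beta_i,\qquad F''=2\sum_i\gamma_i(x_i-\bar x)y_i+\sum_i\gamma_i(x_i-\bar x)^2(\beta_i-F).$$
Hence $|F'|\le1+2M$ and $|F''|\le2+8M$. Since $|r|\le M+2$, we get $\|\nabla^2\mathcal L\|\le12\,\mathbb E[(1+M)^2]$.

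Let $\lambda\in[0,1]$. If the risk stays at most $\mathcal L(\theta)+1$ up to the point $\theta+\lambda(\theta^+-\theta)$, Taylor's theorem bounds it there by $\mathcal L(\theta)-\lambda\Gamma/2$. By continuity it never reaches $\mathcal L(\theta)+1$, so we may take $\lambda=1$. ∎

### A.2 Proof of Proposition 1

If $\gamma_s(w)>0$, then $Y=2$ and $F=r+2$. Hence (2) gives
$$\partial_{\alpha_s}\mathcal L=(\beta_s-2)\,\partial_{\beta_s}\mathcal L-\mathbb E[r^2\gamma_s].\tag{3}$$
Expanding the square in $Q_s^+$ and using (3),
$$Q_s^+-Q_s=\eta_\alpha\mathbb E[r^2\gamma_s]-\tfrac12\eta_\alpha\eta_\beta(\mathbb E[r\gamma_s])^2 .$$
By Cauchy–Schwarz, $(\mathbb E[r\gamma_s])^2\le\mathbb E[r^2\gamma_s]$, which gives both bounds. ∎

### A.3 Proof of Theorem 1

**Step 1: the gradient vanishes.** Let $R^2=(1+\mathcal L(\theta_0))/\pi\ge1$. Wherever the risk is at most $\mathcal L(\theta_0)+1$, the one-letter words give $\|\beta\|_\infty\le2+\sqrt2R$, and so $12(1+M)^2\le300R^2$. By induction, Lemma 1 applies at every step. Thus the risk is nonincreasing, $\beta$ and $r$ are uniformly bounded, and $\nabla\mathcal L(\theta_t)\to0$.

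For $s\in S$, identity (3) now gives $\mathbb E[r^2\gamma_s]\to0$. The one-letter word $s$ then gives $\beta_s\to2$. By Proposition 1, $\alpha_s(t)\ge Q_s(0)$ for all $t$.

**Step 2: targets separate from background symbols.** Every sequence of times tending to infinity has a subsequence along which $\beta$ converges and every $\alpha_i-\alpha_j$ converges in $[-\infty,\infty]$. Along such a subsequence, put $i$ and $j$ in the same *cluster* if the limit of $\alpha_i-\alpha_j$ is finite. The clusters are totally ordered.

*Claim. A cluster $I$ that contains a background symbol $j$ also contains some $i$ with $\lim\beta_i\ne2$.*

Suppose not. If $I$ is the highest cluster that meets $w$, then $\gamma_I(w)\to1$ and $r(w)\to2-Y(w)\ge0$. Otherwise $\gamma_I(w)\to0$. By dominated convergence and the one-letter word $j$,
$$\lim\sum_{i\in I}\partial_{\beta_i}\mathcal L=\lim\mathbb E[r\gamma_I]\ge2\pi .$$
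This contradicts Step 1 and proves the claim.

Now suppose that a cluster contains both a target $s$ and a background symbol. For each $i\neq s$ in this cluster, $\gamma_s$ has a limit in $(0,1)$ on the word $si$. On that word $r^2\gamma_s\to0$, and $\beta_s\to2$, so $\beta_i\to2$. This contradicts the claim.

Hence $|\alpha_s-\alpha_j|\to\infty$ along the full sequence, for all $s\in S$ and $j\notin S$. The increments of $\alpha$ tend to zero, so each such difference tends either to $+\infty$ or to $-\infty$. Write $i\succ j$ if $\alpha_i-\alpha_j\to+\infty$.

**Step 3: the targets are on top.** Let $V$ be the set of background symbols $j$ with $j\succ s$ for some target $s$. Suppose that $V\ne\emptyset$, and define
$$S_0=\{s\in S: j\succ s\text{ for all }j\in V\},\qquad H=V\cup(S\setminus S_0),\qquad B=\Sigma\setminus(S\cup V).$$
The set $S_0$ is nonempty, since it contains the target of least attention weight at any sufficiently late time. Each target outside $S_0$ lies above some element of $V$. So $h\succ s\succ i$ for all $h\in H$, $s\in S_0$ and $i\in B$. Since $\alpha_s$ is bounded below,
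$$\sum_{h\in H}\alpha_h\to\infty.\tag{4}$$

Let $\delta_t=\exp(\max_{S_0}\alpha-\min_H\alpha)$, and let $W$ be the set of words with a letter in $H$. On $W$ we have $\gamma_{S_0}\le|w|\delta_t$ and $\gamma_B\le|w|\,o(\delta_t)$, uniformly in $w$. By (2), together with $\beta_s\to2$ and $\mathbb E|w|<\infty$,
$$\sum_{h\in H}\partial_{\alpha_h}\mathcal L=-\mathbb E\Big[r\sum_{s\in S_0}\gamma_s(\beta_s-2-r)+r\sum_{i\in B}\gamma_i(\beta_i-F);\,W\Big]=\mathbb E[r^2\gamma_{S_0};W]+o(\delta_t).\tag{5}$$

We show that $\liminf\mathbb E[r^2\gamma_{S_0};W]/\delta_t>0$. Otherwise, take a subsequence as in Step 2 along which the ratio tends to zero. We may assume that the maximizer $s$ and the minimizer $h$ in $\delta_t$ are fixed along it. Then $h\in V$, because every other element of $H$ lies above an element of $V$.

By Step 2, the cluster of $h$ has no target and contains some $j$ with $\lim\beta_j\ne2$. This $j$ lies in $V$, so the word $sj$ is in $W$. On this word,
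$$r\to\lim\beta_j-2\ne0,\qquad \gamma_s/\delta_t\to e^{\lim(\alpha_h-\alpha_j)}>0 .$$
So the ratio cannot tend to zero.

Therefore (5) is positive for all large $t$, and $\sum_H\alpha_h$ eventually decreases. This contradicts (4). Hence $V=\emptyset$, and $s\succ j$ for all $s\in S$ and $j\notin S$.

**Step 4: the risk vanishes.** On every positive word we now have $\gamma_S\to1$ and $r\to0$. By (2),
$$\sum_{j\notin S}\beta_j\,\partial_{\beta_j}\mathcal L=\mathbb E[r^2;Y=0]+\mathbb E\Big[r\sum_{j\notin S}\beta_j\gamma_j;\,Y=2\Big].\tag{6}$$
The left side and the last term tend to zero. So $\mathcal L\to0$, and the one-letter words give $\beta\to2\cdot\mathbf 1_S$.

**Step 5: the rate.** The one-letter words give $\|\beta-2\cdot\mathbf 1_S\|_\infty=O(\sqrt{\mathcal L})$. The words $sj$ then give $e^{\alpha_j-\alpha_s}=O(\sqrt{\mathcal L})$ for $s\in S$ and $j\notin S$. Hence $|r|=O(|w|\sqrt{\mathcal L})$ on positive words. Summing (3) over $S$ and combining with (6),
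$$\langle\nabla_\beta\mathcal L,\beta-2\cdot\mathbf 1_S\rangle-\langle\nabla_\alpha\mathcal L,\mathbf 1_S\rangle=2\mathcal L+O(\mathcal L)\,\mathbb E\big[|w|^2(1-\gamma_S);Y=2\big].$$
By dominated convergence, the right side is $(2+o(1))\mathcal L$. By Cauchy–Schwarz, the square of the left side is at most $\Gamma\cdot(|S|/\eta_\alpha+o(1))$. Lemma 1 therefore gives
$$\mathcal L^+\le\mathcal L-(2-o(1))\,\eta_\alpha\mathcal L^2/|S| .$$
So $1/\mathcal L$ grows by at least $(2-o(1))\eta_\alpha/|S|$ per step, which is the stated rate. ∎

### A.4 Estimates along the trajectory

From here on $S=\{s\}$. For a word, put $m=|w|$, $n=C_s(w)$ and $z=n/m$. For $j\ne s$, put $q_j=C_j(w)/(m-n)$, with $q_j=0$ if $m=n$. On positive words, put $X=(m-n)/(nd)$. This is a decreasing function of $z$, and $X\le m/d$.

**Moments under $\rho$.** We have
$$\mathbb E_\rho z=\frac1d,\qquad \mathbb E_\rho q_j\le\frac1{d-1},\qquad \mathbb E_\rho z^2+\mathbb E_\rho q_j^2\lesssim\frac{\ln d}{d^2},\qquad \mathbb E_\rho m\le d,\qquad \mathbb E_\rho m^2\le2d^2.\tag{7}$$
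For the third bound, let $l=m-n$. Binomial moments give $\mathbb E_\rho[z^2\mid m]\lesssim d^{-2}+(md)^{-1}$ and, for $l\ge1$, $\mathbb E_\rho[q_j^2\mid l]\lesssim d^{-2}+(ld)^{-1}$. Also $\rho(m=k)\le p$, and
$$\rho(l=k)\le p\sum_{i\ge k}\binom ik(1-1/d)^kd^{k-i}=\frac p{1-1/d}.$$
So $\mathbb E_\rho[1/m]$ and $\mathbb E_\rho[1/l;\,l\ge1]$ are $O(d^{-1}\ln d)$, as required.

Define the events
$$E_1=\{z>0,\ X\le1\},\qquad E_2=\{z>0,\ 4\le X\le5\}.$$
We have $\rho(m=k,n=1)=\frac k{d(d-1)}(1-2/d)^{k-1}$ and $(1-2/d)^d\ge1/27$. Summing over $k\le d+1$, and over $4d<k\le5d+1$, gives $\rho(E_1),\rho(E_2)\gtrsim1$.

**Regular distributions.** Call $P$ *$\xi$-regular* if, for every interval $I\subseteq[0,1]$ and every $j\ne s$,
$$|P(z\in I)-\rho(z\in I)|\le\xi,\qquad \big|\mathbb E_P[q_j;z\in I]-\mathbb E_\rho[q_j;z\in I]\big|\le\xi/d .$$
By integrating over level sets, the same bounds hold with $\mathbf 1\{z\in I\}$ replaced by any $[0,1]$-valued function of $z$ whose superlevel sets are intervals. The distribution $\rho$ is $0$-regular.

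**Lemma 2 (Samples are regular).** *For all $\xi\in(0,1)$ and $A>0$ there is $K$ such that the empirical distribution of $N\ge Kd$ independent words from $\rho$ is $\xi$-regular with probability at least $1-d^{-A}$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the first condition fails with probability at most $2e^{-N\xi^2/2}$.

For the second, consider the measure $\nu(I)=\mathbb E_\rho[q_j;z\in I]$, of total mass at most $2/d$. Cut $[0,1]$ at quantiles of $\nu$ into $O(1/\xi)$ cells, each a single point or an interval of mass at most $\xi/(8d)$. Every interval lies between two unions of consecutive cells whose masses differ by at most $\xi/(4d)$. Since $q_j\ge0$, accuracy $x=\xi/(2d)$ on these $O(\xi^{-2})$ unions suffices.

We use Bennett's inequality (Boucheron et al., 2013, Chapter 2). It implies that a mean of $N$ i.i.d. variables in $[0,1]$, with variance at most $\sigma^2$, deviates by $x$ with probability at most $2\exp(-\frac{Nx}2\ln(1+x/\sigma^2))$. By (7) we may take $x/\sigma^2\gtrsim\xi d/\ln d$. The exponent then has magnitude at least $(N/d)\ln d$ times a positive constant depending only on $\xi$. A union bound over the unions and over $j$ finishes the proof. ∎

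**Reduced variables.** For the rest of A.4, let $P$ be $\xi$-regular, $\|\theta_0\|_\infty\le\xi$ and $\eta\le10^{-3}$. Here $0\le\xi\le\xi_0$, for a small absolute constant $\xi_0$. We choose $\xi_0$ so that $P(Y=0)\in[0.499,0.501]$, $P(E_1),P(E_2)\gtrsim1$ and $\mathcal L(\theta_0)\le1.01$.

Adding a constant to all $\alpha_i$ changes neither the model nor its gradients, and GD preserves $\sum_i\alpha_i$. So we center $\alpha$ to have sum zero. With $\kappa=d/(d-1)$ and $Q=Q_s$, define
$$a=\kappa\alpha_s,\qquad b=\beta_s,\qquad c=\frac1{d-1}\sum_{j\ne s}\beta_j,\qquad g=\gamma_s,\qquad u=\frac{e^a}d,\qquad v=\frac{e^{\kappa Q}}d .$$
Thus $a$ is $\alpha_s$ minus the mean background attention weight. By Proposition 1, $v$ is nondecreasing, and
$$u=v\,e^{\kappa(b-2)^2/2}\ge v\ge v_0\gtrsim1/d.\tag{8}$$

Let $D=\max_{i,j\ne s}\max(|\alpha_i-\alpha_j|,|\beta_i-\beta_j|)$ be the spread of the background weights. For each word there is $G\in[c-D,c+D]$ with $F=bg+G(1-g)$. For each positive word there is $\tilde X\in[e^{-D}X,e^DX]$ with
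$$g=\frac u{u+\tilde X},\qquad r=(b-2)g-(2-G)(1-g)=\frac gu\big(u(b-2)-(2-G)\tilde X\big).\tag{9}$$
On negative words, $g=0$ and $r=G$. The output updates are
$$b^+=b-\eta\,\mathbb E[rg],\qquad c^+=c-\frac\eta{d-1}\mathbb E[r(1-g)].\tag{10}$$

Call a time $t$ *good* if $D_{t'}\le1/100$ for all $t'\le t$. Let $\varphi(x)=x/(1+x)^3$.

**Lemma 3 (Progress at good times).** *There is an absolute constant $K_1$ such that, at every good time $t$:*

1. *$\mathcal L^+\le\mathcal L\le1.01$, $|c|\le1.6$ and $\|\nabla\mathcal L\|\lesssim1$;*
2. *$|b|\lesssim1$ if $u\ge1$, and $|b|\le\sqrt{2\ln d}+O(1)$ in all cases;*
3. *$\mathcal L\gtrsim(1+u)^{-2}$ and $\eta\varphi(u)\lesssim\ln(v^+/v)\le1$;*
4. *$v_t^2\ge\eta(t-t')/K_1-1/v_{t'}$ for all $t'\le t$;*
5. *$\sum_{t'\le t}\eta(1+b_{t'}^2)\lesssim d+\eta t$.*

*Proof.* **Part 1.** We use induction. Suppose $\mathcal L\le1.01$ and $|c|\le1.6$ at a good time. Each $\beta_j$ moves by at most $2\eta$, so $|\beta_j|\le2$ for all $j\ne s$ along the step. There, $M\le|b|g+2\le|F|+4\le|r|+6$. Wherever the risk is at most $2.01$, this gives
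$$12\,\mathbb E[(1+M)^2]\le12(7+\sqrt{4.02})^2<1000 .$$
Lemma 1 yields $\mathcal L^+\le\mathcal L$. Also $\|\nabla\mathcal L\|\le\mathbb E[|r|(1+2M)]\lesssim1$.

By (10), $|c^+-c|\le\eta$. If $|c|\ge1.5$, then on negative words $r$ has the sign of $c$ and $|r|\ge1.49$. These words contribute more than $0.74$ in absolute value to $\mathbb E[r(1-g)]$. By Cauchy–Schwarz, positive words contribute at most
$$\sqrt{0.501\,(2.02-0.499\cdot1.49^2)}<0.68 .$$
So $c$ moves toward zero. In either case, $|c^+|\le1.6$.

**Part 2.** If $u\ge1$, then $g\ge1/3$ on $E_1$. Since $|b|g\le|r|+4$ and $P(E_1)\gtrsim1$, Part 1 gives $|b|\lesssim1$. If $u<1$, then (8) gives $(b-2)^2\le2\ln d+O(1)$.

**Part 3.** We have $2-c\ge0.4$. The quantity $(2-G)\tilde X$ is at most $1.1(2-c)$ on $E_1$ and at least $3.8(2-c)$ on $E_2$. These bounds differ by more than $1$. By (9), $|r|\ge g/(2u)$ holds on all of $E_1$ or on all of $E_2$. On both events, $g\ge u/(u+6)$. Hence
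$$\mathbb E[r^2]\gtrsim(1+u)^{-2},\qquad \mathbb E[r^2g]\gtrsim\varphi(u).$$
Proposition 1 and $\mathbb E[r^2g]\le2.02$ give the bounds on $\lambda:=\ln(v^+/v)$.

**Part 4.** If $u\le1$, then $\varphi(u)\ge u/8\ge\varphi(v)/8$. If $u>1$, then $v\le u\lesssim v$ by (8) and Part 2. In both cases $\lambda\gtrsim\eta\varphi(v)$. For $\Psi(x)=x^2-1/x$, we get
$$\Psi(v^+)-\Psi(v)\ge\frac\lambda2\Big(v^2+\frac1v\Big)\gtrsim\eta\,\frac{1+v^3}{(1+v)^3}\ge\frac\eta4 .$$
Sum from $t'$ to $t-1$, and use $-1/x\le\Psi(x)\le x^2$.

**Part 5.** At a step with $u\le1$, Part 3 and (8) give
$$\frac1v-\frac1{v^+}\ge\frac\lambda{2v}\gtrsim\eta\,\frac uv\gtrsim\eta(1+b^2).$$
Since $v$ is nondecreasing, these steps contribute $O(1/v_0)=O(d)$ in total. Every other step contributes $O(\eta)$, by Part 2. ∎

**Lemma 4 (Background weights stay close).** *There is an absolute constant $K_0$ with the following property. If $\omega_t:=\xi e^{K_0(1+\eta t/d)}\le1/100$, then $t$ is good and $D_t+\xi\le\omega_t$.*

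*Proof.* At a good time, let $\bar\theta$ be $\theta$ with the background coordinates of each layer replaced by their mean. Bars denote values at $\bar\theta$. For $j\ne s$,
$$\bar\gamma_j=(1-\bar g)q_j,\qquad |\gamma_j-\bar\gamma_j|\lesssim Dq_j,\qquad |F-\bar F|\lesssim(1+|b|)D,\qquad |F|+|r|\lesssim1+|b| .$$
Also $\mathbb E[q_j]\le2/d$. By (2), passing from $\theta$ to $\bar\theta$ changes $\partial_{\alpha_j}\mathcal L$ and $\partial_{\beta_j}\mathcal L$ by $O((1+b^2)D/d)$.

At $\bar\theta$, these derivatives have the form $\mathbb E[\psi q_j]$, with $\psi=\bar r(1-\bar g)(c-\bar F)$ or $\psi=\bar r(1-\bar g)$. Each $\psi$ is a polynomial of degree at most three in $\bar g$ and $Y/2$, with coefficients $O(1+b^2)$. Each monomial is a nondecreasing $[0,1]$-valued function of $z$. By regularity, $\mathbb E[\psi q_j]$ is within $O((1+b^2)\xi/d)$ of $\mathbb E_\rho[\psi q_j]$, which does not depend on $j$. Therefore
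$$D^++\xi\le(D+\xi)\big(1+O(\eta(1+b^2)/d)\big).$$
Since $D_0\le2\xi$, Lemma 3(5) gives $D_{t+1}+\xi\le3\xi e^{O(1+\eta t/d)}$ whenever $t$ is good. The lemma follows by induction on $t$. ∎

**Lemma 5 (Late dynamics).** *At a good time with $u\ge1$,*
$$b^+-2=\Big(1-\frac\eta2\Big)(b-2)+O\big(\eta(u^{-1}+\xi)\big),\qquad c^+=\Big(1-\frac\eta{2(d-1)}\Big)c+O\Big(\frac\eta d(u^{-1}+\xi+D)\Big).$$
*Moreover, $\mathbb E_\rho[(1-g)^2;Y=2]\lesssim u^{-2}$ and $\mathbb E_\rho[r^2;Y=2]\lesssim(b-2)^2+u^{-2}$.*

*Proof.* Here $|b|\lesssim1$. On positive words, (9) gives $r=b-2+O(1-g)$ and $1-g\le\min(1,2X/u)$. The last two claims follow from (7). Regularity gives $\mathbb E[1-g;Y=2]\le2/u+\xi$. Substitute this into (10), and use $P(Y=2)=\frac12+O(\xi)$ and $|G-c|\le D$. ∎

**Lemma 6 (The limiting system).** *The maximal existence time $\tau_*$ of (1) lies in $(0.7,1.2)$. As $\tau\uparrow\tau_*$, the quantity $a-(b-2)^2/2$ tends to infinity.*

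*Proof.* We have $c=1-e^{-\tau}$, and $b>c$ for small $\tau>0$. As long as $b>c$, we have $a\ge0$, so $\dot b\ge2\dot c$ and $b\ge2c$. Hence $b\ge2c$ throughout.

Then $da/db=b-c\in[b/2,b]$, so $b^2/4\le a\le b^2/2$. Also
$$\tau+1-e^{-\tau}=\int_0^\tau(2-c)=\int_0^{b(\tau)}e^{-a}\,db\le\sqrt\pi ,$$
where $\pi$ is the circle constant in this proof. So $\tau_*<\infty$, and $b\to\infty$ as $\tau\uparrow\tau_*$. Passing to the limit,
$$\sqrt{\pi/2}\le\tau_*+1-e^{-\tau_*}\le\sqrt\pi ,$$
which gives the stated range. Finally, the derivative of $a-(b-2)^2/2$ is $(2-c)\dot b\ge\dot b$. ∎

**Lemma 7 (Early dynamics).** *Let $d\to\infty$ and $\xi\to0$, and suppose that*
$$d\,\mathbb E[z]\to1,\qquad \mathbb E[(dz)^2]\le\ln^2d.\tag{11}$$
*Consider times $t\le\bar\tau d/\eta$ for a fixed $\bar\tau$, or all times if $\xi=0$. Uniformly over those with $u\le u_*:=(\ln d)^{-3}$,*
$$b^+-b=\eta(2-c+o(1))u,\qquad Q^+-Q\lesssim\eta u,\qquad \mathbb E[r(1-g);Y=2]=\frac{c-2}2+o(1).$$
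*Moreover, $(a,b,c)$ at step $\lfloor\tau d/\eta\rfloor$ converges to the solution of (1), uniformly on compact subsets of $[0,\tau_*)$. All of this is uniform in $\eta\le10^{-3}$.*

*Proof.* By Lemma 4, these times are good for large $d$, and $D=o(1)$. We can write $g=z\Lambda/(z\Lambda+1-z)$, where $\Lambda=e^{a+O(D)}\gtrsim1$ by (8). Hence
$$g\lesssim u\,dz,\qquad g=(1+O(D))\,u\,dz+O\big((u\,dz)^2\big).\tag{12}$$
For $u\le u_*$, condition (11) gives $\mathbb E[g]=(1+o(1))u$ and $\mathbb E[g^2]\lesssim u/\ln d$. On positive words, $r=G-2+(b-G)g$, and $b^2\lesssim\ln d$ by Lemma 3(2). The three estimates follow by substitution into (10) and Proposition 1.

While $a$ and $b$ stay in a fixed bounded set, we also have $\mathbb E[r^2g]=((2-c)^2+o(1))u$. Then (3) and (10) give
$$(a,b,c)^+-(a,b,c)=\frac\eta d\Big[\big((b-c)(2-c)e^a,\ (2-c)e^a,\ 1-c\big)+o(1)\Big].$$
This is an Euler scheme for the locally Lipschitz system (1), in which the mesh, the initial error and the perturbation all vanish. Apply the discrete Grönwall inequality up to the first time the iterate is at distance $1$ from the solution. On a compact subset of $[0,\tau_*)$, it bounds the distance by $o(1)$, so that time does not occur. ∎

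### A.5 Proof of Theorem 2

**Upper bound.** We prove it in the generality of A.4. Suppose that $\omega_t\le1/100$ and $\eta t\ge K_2d$, for a large absolute constant $K_2$. By (8) and Lemma 3(4), applied from time $0$, every $t'\in[t/2,t]$ has $u_{t'}\ge1$ and $u_{t'}\gtrsim\sqrt{\eta t}$. Iterating Lemma 5 over this interval gives
$$|b_t-2|+|c_t|\lesssim e^{-\eta t/(4d)}+(\eta t)^{-1/2}+\omega_t .$$
On negative words $|r|\le|c|+D$, and Lemma 5 covers the positive words. Hence
$$\mathcal L_\rho(\theta_t)\lesssim e^{-\eta t/(2d)}+\frac1{\eta t}+\omega_t^2.\tag{13}$$
For $P=\rho$ and $\theta_0=0$, take $\xi=0$. Then every time is good and $D=0$. When $\eta t<K_2d$, the upper bound follows from $\mathcal L\le1$.

**Polynomial lower bound.** From now on $\xi=0$. If $u\ge1$, then (9) and Lemma 5 give
$$|\partial_{\alpha_s}\mathcal L|=|b-c|\,\big|\mathbb E[rg(1-g)]\big|\lesssim|b-2|/u+1/u^2 .$$
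So $u^+-u\le K_3\eta(|b-2|+1/u)$ for an absolute constant $K_3$.

Put $Z=u+2K_3|b-2|$. For $u\ge1$, Lemma 5 gives $Z^+\le Z+O(\eta/u)$, and $Z\lesssim u$. Hence $(Z^+)^2\le Z^2+O(\eta)$.

We have $u_0<1$, and $|a^+-a|\lesssim1$ by Lemma 3(1). So every maximal run of times with $u\ge1$ starts with $Z\lesssim1$. It follows that $u_t^2\lesssim1+\eta t$ for all $t$. Lemma 3(3) now gives
$$\mathcal L(\theta_t)\gtrsim\frac1{1+\eta t}.\tag{14}$$

**Exponential lower bound.** Let $\tau=\eta t/d$. First suppose that $d$ exceeds a large absolute constant, so that (11) holds by (7). With $J=\mathbb E[r(1-g);Y=2]$, the update (10) reads
$$c^+=\Big(1-\frac\eta{2(d-1)}\Big)c-\frac\eta{d-1}J .$$
We distinguish three kinds of steps.

- If $u\le u_*$, then $J<0$ by Lemma 7.
- If $u\ge d^{1/4}$, then $|J|\lesssim d^{-1/4}$ by Lemma 5 and Cauchy–Schwarz.
- Otherwise $|J|\le1$ and $v\le d^{1/4}$, and the increase in $\ln v$ is $\gtrsim\eta d^{-1/2}$. By (8), there are $O(\sqrt d\ln d/\eta)$ such steps in all.

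At $t_0=\lfloor d/(2\eta)\rfloor$, Lemma 7 gives $c\ge1/3$, since $1-e^{-1/2}>1/3$. So, for an absolute constant $K_4$ and all $t\ge t_0$,
$$c_t\ge\tfrac13e^{-\tau}-K_4d^{-1/4}.$$
The negative words give $\mathcal L\ge c^2/4$. If $t<t_0$, then $\mathcal L(\theta_t)\ge\mathcal L(\theta_{t_0})\ge1/36$. If $t\ge t_0$ and $e^{-\tau}\ge6K_4d^{-1/4}$, then $\mathcal L\gtrsim e^{-2\tau}$.

In the remaining case $d\lesssim e^{4\tau}$, and this also holds when $d$ is bounded. Then $1+\eta t=1+\tau d\lesssim e^{5\tau}$, so (14) gives $\mathcal L\gtrsim e^{-5\tau}$. ∎

### A.6 Proof of Corollary 1

Choose the absolute constant $K$ so that $\eta T\ge K_2d$ and the first two terms in (13) contribute at most $\varepsilon/2$. The ratio $\eta T/d$ is bounded by a function of $\varepsilon$ alone. So there is $\xi=\xi(\varepsilon)\in(0,\xi_0]$ for which $\omega_T\le1/100$ and the last term in (13) contributes at most $\varepsilon/2$. Take $K_{\varepsilon,A}$ larger than both $1/\xi$ and the constant in Lemma 2. ∎

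### A.7 Proof of Theorem 3

By Lemma 2, there is a sequence $\xi\to0$ such that $\|\theta_0\|_\infty\le\xi$ and $P$ is $\xi$-regular with probability tending to one. By (7) and the inequalities of Chebyshev and Markov, we may also require $|d\,\mathbb E[z]-1|\le\xi$ and $\mathbb E[(dz)^2]\le\ln^2d$. It therefore suffices to treat deterministic sequences that satisfy the hypotheses of Lemma 7. On bounded intervals of $\tau$, all times are good for large $d$, and $D=o(1)$.

**Before the jump.** Let $\tau<\tau_*$. By Lemma 7, $a$ and $b$ are bounded and $c\to1-e^{-\tau}$. By (12), $\mathbb E_\rho[g]\to0$. Hence
$$\mathcal L_\rho=\tfrac14c^2+\tfrac14(2-c)^2+o(1)\to\tfrac12(1+e^{-2\tau}).$$

**After the jump.** Let $\tau>\tau_*$, and fix $\delta\in(0,\tau-\tau_*)$. By Lemmas 6 and 7, there is $\tau_1<\tau_*$ such that, at step $\lfloor\tau_1d/\eta\rfloor$ and for large $d$,
$$1/v=de^{-\kappa Q}\le\delta d/(2K_1).$$
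By Lemma 3(4), $u^2\ge\delta d/(2K_1)\to\infty$ at all rescaled times in $[\tau_*+\delta,\tau]$.

Each step changes $c$ by $O(\eta/d)$. So $c=1-e^{-\tau_*}+O(\delta)+o(1)$ at rescaled time $\tau_*+\delta$. Iterating Lemma 5 from there, we obtain at rescaled time $\tau$
$$b=2+o(1),\qquad c=(1-e^{-\tau_*})e^{-(\tau-\tau_*)/2}+O(\delta)+o(1).$$
Lemma 5 also gives $\mathbb E_\rho[g\mid Y=2]\to1$ and $\mathcal L_\rho=c^2/4+o(1)$. Letting $\delta\to0$ proves (a).

**Lag and overshoot.** Let $t_*$ be the first step with $u>u_*$. The two preceding parts show that $\eta t_*/d\to\tau_*$. Since $|a^+-a|\lesssim1$, we have $u\lesssim u_*$ for all $t\le t_*$. By (12), $\mathbb E_\rho[g]\lesssim(\ln d)^{-3}$ at these times.

For $t<t_*$, Lemma 7 and $2-c\ge0.4$ show that $b$ increases and that $Q^+-Q\lesssim b^+-b$. Summing, $Q_{t_*}\le Q_0+O(b_{t_*}-b_0)$. So, for an absolute constant $K\ge1$,
$$\ln d-3\ln\ln d-1\le\frac{a_{t_*}}\kappa=Q_{t_*}+\frac{(b_{t_*}-2)^2}2\le\frac{(b_{t_*}+K)^2}2 .$$
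Since $b_{t_*}\ge-\xi$, this gives $b_{t_*}\ge\sqrt{2\ln d}-K-o(1)$. The matching upper bound is Lemma 3(2). ∎

### A.8 Proof of Theorem 4

**Concentration.** Let $P$ be the empirical distribution. Put
$$\zeta_i=\mathbb E[C_i/m;Y=2],\qquad \bar\zeta=\frac{P(Y=2)-\zeta_s}{d-1}.$$
We show that, with probability at least $1-\delta$,
$$|P(Y=2)-\tfrac12|\le0.01,\qquad |d\zeta_s-1|\le0.01,\qquad d\,\mathbb E[z(1-z)]\ge0.1,\qquad \mathbb E[m]\le4d/\delta,\tag{15}$$
$$|\zeta_j-\bar\zeta|\le0.001/d\quad\text{for all }j\ne s.\tag{16}$$

Since $\mathbb E_\rho[1/m]\le(1+p)/2\le3/4$, we have
$$d\,\mathbb E_\rho[z(1-z)]=(1-1/d)(1-\mathbb E_\rho[1/m])\ge1/6 .$$
By (7) and Chebyshev's inequality, the first three conditions in (15) fail with probability $O(N^{-1}\ln d)\le\delta/4$. By Markov's inequality, the fourth fails with probability at most $\delta/4$.

For (16), let $m_0=d\sqrt{\delta/(8N)}$. We have
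$$\rho(Y=2,\ m\le m_0)\le\sum_{k\le m_0}\frac{pk}d\le\frac{2m_0^2}{d^2}=\frac\delta{4N}.$$
So every positive sample is longer than $m_0$, except with probability $\delta/4$. On this event, condition on all lengths and all positions of $s$. Then $\zeta_j$ is a sum of independent variables in $[0,1/(Nm_0)]$, one for each background position of a positive sample. Its mean is $\bar\zeta\le2/d$.

Bernstein's inequality (Boucheron et al., 2013, Chapter 2) bounds the probability of a deviation $x$ by $2\exp(-Nm_0x^2/(2\bar\zeta+x))$. For $x=0.001/d$, the exponent has magnitude $\gtrsim\sqrt{\delta N}$. The probability is thus at most $\delta/(4d)$, and a union bound over $j$ proves (16).

Both (15) and (16) also hold for $P=\rho$, which covers population gradients.

**First Phase.** The first step gives $\beta_i=2\eta_1\zeta_i$. Put $\mu=\eta_1/d\le1/(2d)$. By (15), $\bar\zeta\le0.51/d$. Hence, for $i,j\ne s$,
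$$1.98\mu\le\beta_s\le2.02\mu,\qquad 0\le\beta_j\le1.03\mu,\qquad |\beta_i-\beta_j|\le0.004\mu .$$
In particular, $0\le F\le1$ on all words.

**Second Phase.** At $\alpha=0$ we have $\gamma_s=z$ and $\beta_s-F\ge0.95\mu(1-z)$. So
$$-\partial_{\alpha_s}\mathcal L=\mathbb E[(2-F)z(\beta_s-F)]\ge0.095\,\mu/d .$$
Let $j\ne s$. On positive words, $0\le Y-F\le2$ and $\beta_j-F\le0.004\mu$. On negative words, $|Y-F|\le1/d$ and $|\beta_j-F|\le0.004\mu$. Therefore
$$-\partial_{\alpha_j}\mathcal L\le0.004\mu\,(2\zeta_j+1/d)\le0.009\,\mu/d .$$

After the step, $\Delta:=\alpha_s-\max_{j\ne s}\alpha_j\ge0.08\,\eta_1\eta_2/d^2$. On positive words, $1-\gamma_s\le me^{-\Delta}$. So $h:=(4d/\delta)e^{-\Delta}$ bounds the expectation of $(1-\gamma_s)\mathbf 1\{Y=2\}$ under both $P$ and $\rho$. For $K$ large enough, the condition on $\eta_2$ gives $hT\le\varepsilon/100$.

**Third Phase.** Let $x=\beta-2\mathbf e_s$, where $\mathbf e_s$ is the $s$-th basis vector. Then $r=\langle x,\gamma\rangle-2(1-\gamma_s)\mathbf 1\{Y=2\}$, and
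$$x^+=(I-\mathbb E[\gamma\gamma^\top])x+2\,\mathbb E[(1-\gamma_s)\gamma;Y=2].$$
Since $0\preceq\mathbb E[\gamma\gamma^\top]\preceq I$, the norm of $x$ grows by at most $2h$ per step. It starts below $3$, so it stays below $4$.

Let $\gamma^\circ$ equal $\mathbf e_s$ on positive words and $\gamma$ on negative words, and put $H^\circ=\mathbb E[\gamma^\circ\gamma^{\circ\top}]$. Then $\|H^\circ-\mathbb E[\gamma\gamma^\top]\|\le4h$, so
$$\|x^+-(I-H^\circ)x\|\le18h .$$
The matrix $I-H^\circ$ is block diagonal. It multiplies $x_s$ by $P(Y=0)\le0.51$. It does not expand the background block, whose initial norm is at most $\eta_1$. After $T$ steps,
$$\|x\|\le2(0.51)^T+\eta_1+18hT\le0.93\sqrt\varepsilon .$$
Hence $\mathcal L_\rho\le\|x\|^2+4h\le\varepsilon$.

**Lower bound.** A word from $\rho$ avoids two given symbols with probability $(d-2)/(3d-4)\le1/3$. So the label functions of two distinct targets disagree with probability at least $1/3$, and their distance in $L^2(\rho)$ is at least $2/\sqrt3$. A predictor can therefore have risk below $1/6$ for at most one target.

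Given the sampled words and the learner's own randomness, the labels allow at most $2^N$ different outputs. The success probability, averaged over targets, is thus at most $2^N/d$. This is below $1/2$ when $N<\log_2d-1$. ∎
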